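\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CI}{\widehat{\mathrm{CI}}_{n,\alpha}}
\newcommand{\CR}{\widehat{\mathrm{CR}}_{n,\alpha}}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact width rates and adaptive confidence sets\\ for quantile-parametrized families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a parametric family is specified by its quantile function, any distribution-free band for the CDF yields a confidence set with finite-sample coverage. For the Tukey Lambda family, Chattopadhyay, Sarkar and Kuchibhotla bounded the contribution of each order statistic to this set and asked whether its width adapts to irregular rates of estimation. We sharpen their bound and determine the order of the width at every parameter value, for the DKW band, for the D\"umbgen--Wellner band and for the best possible band. The first two are suboptimal exactly when $\lambda\ge1/2$. At $\lambda=1/2$ every band is suboptimal: the best width available from a band is $(n\log\log n)^{-1/2}$, whereas the optimal width is $(n\log n)^{-1/2}$. We then construct a confidence set that has finite-sample coverage, uses only the quantile function, and attains the optimal rate at every $\lambda$. The same construction has Hellinger radius of the optimal order $n^{-1/2}$, with no logarithmic loss, in general smooth families with power-type tails. For the four-parameter generalized Lambda distribution it also gives volumes and endpoint intervals of optimal order.
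\end{abstract}

\section{Introduction}

Modelling the quantile function is an economical way to describe many distributional shapes. A single parameter moves the Tukey Lambda family \citep{tukey} from very heavy tails to bounded support, and the generalized Lambda distribution \citep{fkml} adds location, scale and asymmetry. This range of shapes makes inference delicate. The density is only implicit, the support moves with the parameter, and the attainable accuracy differs from one part of the parameter space to another. Uncertainty is commonly assessed with the bootstrap, including in recent work such as \citet{dp}.

\citet{csk} obtained finite-sample coverage in these models by passing a CDF confidence band through the quantile function. Their main theorem, Theorem~3.1 of that paper, concerns the Tukey Lambda family. It encloses the parameter values accepted by a single order statistic in an explicit interval, and they note a root-$n$ rate at $\lambda=0$. They leave open the asymptotic width of the confidence set, and whether it adapts to irregular rates, for both the Tukey and the generalized Lambda distributions. We know of no later work that answers these questions.

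Classical estimation theory indicates the target. If the density behaves like the power $1/\gamma-1$ of the distance to an endpoint, then that endpoint can be estimated at rate $n^{-1/2}$, $(n\log n)^{-1/2}$ or $n^{-\gamma}$ according as $\gamma$ is below, equal to or above $1/2$ \citep{woodroofe,ih,smith}. All three rates correspond to a Hellinger distance of order $n^{-1/2}$, the benchmark of \citet{lecam}, \citet{birge} and \citet{dl}. That theory works with densities. Our question is whether the benchmark can be reached, with finite-sample coverage and without knowing the regime, by comparing order statistics with model quantiles.

We make three contributions. First, we replace the envelope of \citet{csk} by two-sided bounds that agree to first order (Theorem~\ref{thm:env}). Second, we use these bounds to find the exact order of the width at every $\lambda$, and we prove that no band adapts fully (Theorem~\ref{thm:tukey}). Third, we show that two constraints on the sample extremes and two sign counts restore full adaptation in a general class of families (Theorem~\ref{thm:gen}), which includes the generalized Lambda distribution (Theorem~\ref{thm:gld}).

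\paragraph{Organization.}
Section~\ref{sec:frame} constructs the confidence set and states its general optimality property. Sections~\ref{sec:tukey} and~\ref{sec:gld} treat the two Lambda families, and Section~\ref{sec:concl} discusses what remains open. All proofs are collected in the Appendix.

\section{Inference framework}\label{sec:frame}

Let $\{P_\theta:\theta\in\Theta\subseteq\R^d\}$ have quantile functions $Q_\theta$ that are continuous and strictly increasing on $(0,1)$. The limits $Q_\theta(0)$ and $Q_\theta(1)$ may be infinite. We observe $X_i=Q_0(U_i)$, $1\le i\le n$, where the $U_i$ are independent standard uniform variables and $Q_0$ belongs to a member $P_0$ of the family. Fix $\alpha\in(0,1/2)$. A confidence set is \emph{valid} if it covers $\theta$ with $P_\theta$-probability at least $1-\alpha$ for every $\theta$ and every sample size.

\paragraph{Construction of the Confidence Set.}
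Let $m_j$ be the median of the $\mathrm{Beta}(j,n+1-j)$ law, and put
\[
e_n=\sqrt{\frac{\log(6/\alpha)}{2n}},\qquad \tau_n=1-(\alpha/6)^{1/n},\qquad k_n=\sum_{2\le j\le\sqrt n}\frac1j .
\]
Define one weighted sign count for each tail:
\[
N_0(\theta)=\sum_{2\le j\le\sqrt n}\frac{\mathbf 1\{X_{(j)}\le Q_\theta(m_j)\}}{j},\qquad
N_1(\theta)=\sum_{2\le j\le\sqrt n}\frac{\mathbf 1\{X_{(n+1-j)}\ge Q_\theta(1-m_j)\}}{j}.
\]
Under $P_\theta$ the two counts have a common law, which has mean $k_n/2$ and does not depend on the model. Let $c_n$ be the smallest $(1-\alpha/6)$-quantile of $|N_0(\theta)-k_n/2|$ under this law. We define $\CR$ as the set of $\theta$ satisfying
\begin{itemize}
\item[(C1)] $Q_\theta((i/n-e_n)\vee0)\le X_{(i)}\le Q_\theta((i/n+e_n)\wedge1)$ for all $i$;
\item[(C2)] $Q_\theta(0)\le X_{(1)}\le Q_\theta(\tau_n)$ and $Q_\theta(1-\tau_n)\le X_{(n)}\le Q_\theta(1)$;
\item[(C3)] $|N_0(\theta)-k_n/2|\le c_n$ and $|N_1(\theta)-k_n/2|\le c_n$.
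\end{itemize}
Checking a candidate takes $O(n)$ evaluations of $Q_\theta$. Constraint (C1) is the DKW construction of \citet{csk}. The idea of supplementing a Kolmogorov--Smirnov statistic with tail statistics, as in (C2), goes back at least to \citet{ms}.

\paragraph{Coverage Guarantee.}
At the true parameter, (C1) fails with probability at most $\alpha/3$ by the DKW inequality \citep{massart}. Each of the four conditions in (C2) and (C3) fails with probability at most $\alpha/6$. Hence $\CR$ is valid.

\subsection{CDF confidence bands}

As in \citet{csk}, a \emph{band} consists of deterministic numbers $0\le\ell_i\le u_i\le1$, depending on $n$ and $\alpha$, with $\PP(\ell_i\le U_{(i)}\le u_i\text{ for all }i)\ge1-\alpha$. It yields the valid set
\begin{equation}\label{eq:CI}
\CI=\{\theta: Q_\theta(\ell_i)\le X_{(i)}\le Q_\theta(u_i)\text{ for all }i\}.
\end{equation}
They use two bands. The DKW band has limits $i/n\pm\sqrt{\log(2/\alpha)/(2n)}$, truncated to $[0,1]$. For the D\"umbgen--Wellner (DW) band, fix $\nu>3/4$, let $K$ be the Kullback--Leibler divergence between Bernoulli laws, and put
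\[
\Gamma(t)=\log\log\frac{e}{4t(1-t)},\qquad \phi_\nu=\Gamma+\nu\log(1+\Gamma^2),\qquad C_\nu(s,v)=\min_{s\wedge v\le t\le s\vee v}\phi_\nu(t).
\]
Let $\widehat G_n$ be the empirical CDF of the $U_i$. By Theorem~2.1 of \citet{dw},
\[
T_{n,\nu}=\sup_{0<t<1}\{nK(\widehat G_n(t),t)-C_\nu(\widehat G_n(t),t)\}
\]
converges in distribution to a finite limit for every $\nu>3/4$. Its $(1-\alpha)$-quantile $\kappa_n\ge0$ is therefore bounded. The DW band is
\[
[\ell_i,u_i]=\{v: nK(i/n,v)-C_\nu(i/n,v)\le\kappa_n\},\qquad\text{with } u_n=1.
\]

\subsection{Size of the confidence set}

A valid set may be empty with probability $\alpha$, so lower bounds on its size cannot hold with probability tending to one. For a measure of size $W_n$, equal to zero on the empty set, we write
\[
W_n\succeq a_n\qquad\text{if}\qquad \lim_{c\downarrow0}\liminf_{n\to\infty}\PP(W_n\ge ca_n)\ge1-2\alpha .
\]
We say that $W_n$ has \emph{exact order} $a_n$ if also $W_n=O_P(a_n)$.

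Let $q_\theta(p)=\partial_pQ_\theta(p)$, $q_0=Q_0'$ and $\Theta_0=\{\theta:Q_\theta=Q_0\}$. We make three assumptions.
\begin{itemize}
\item[(A1)] $\Theta_0$ is finite, and $Q_{\theta_k}\to Q_0$ pointwise on $(0,1)$ implies $\dist(\theta_k,\Theta_0)\to0$.
\item[(A2)] Each $\theta_0\in\Theta_0$ is interior to $\Theta$. For $\theta$ near $\theta_0$, both $Q_\theta(p)$ and $q_\theta(p)>0$ are continuously differentiable in $(p,\theta)$, and $\|\nabla_\theta\log q_\theta(p)\|\le C\log\frac1{p(1-p)}$. The $d$ coordinates of $\nabla_\theta Q_{\theta_0}(\cdot)$ are linearly independent functions.
\item[(A3)] For some real $\gamma_0,\gamma_1$ we have $q_0(p)\asymp p^{\gamma_0-1}(1-p)^{\gamma_1-1}$ and $|(\log q_0)'(p)|\le C/\{p(1-p)\}$ on $(0,1)$.
\end{itemize}
These allow heavy tails, as well as densities that vanish, jump or diverge at a moving endpoint. Define
\[
r_n(\gamma)=\begin{cases}n^{-1/2},&\gamma<1/2,\\ (n\log n)^{-1/2},&\gamma=1/2,\\ n^{-\gamma},&\gamma>1/2,\end{cases}
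\qquad
d_n(\theta)=\sqrt n\,\dist(\theta,\Theta_0)+\sum_{\substack{k\in\{0,1\}\\ \gamma_k\ge1/2}}\frac{|Q_\theta(k)-Q_0(k)|}{r_n(\gamma_k)} .
\]
The Hellinger distance is normalized by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{theorem}\label{thm:gen}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] We have
\[
\sup_{\theta\in\CR}d_n(\theta)=O_P(1)\qquad\text{and}\qquad \sup_{\theta\in\CR}H(P_\theta,P_0)=O_P(n^{-1/2}).
\]
If neither $\gamma_0$ nor $\gamma_1$ equals $1/2$, this remains true without (C3).
\item[(b)] There is a function $\omega$, with $\omega(M)\to0$ as $M\downarrow0$, such that every valid confidence set $R_n$ satisfies
\[
\liminf_{n\to\infty}\ \inf_{\theta:\,d_n(\theta)\le M}\PP(\theta\in R_n)\ge1-\alpha-\omega(M)
\qquad\text{and}\qquad \sup_{\theta\in R_n}H(P_\theta,P_0)\succeq n^{-1/2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

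\begin{remark}
Part (b) holds at the given $P_0$, so even a valid procedure tuned to $P_0$ cannot improve these rates. The role of (C3) can be seen informally as follows. When $\gamma_0=1/2$, all the lower order statistics fluctuate on the scale $n^{-1/2}$, and ranks of different magnitudes are nearly independent. The sample thus contains about $\log n$ equally precise measurements of the endpoint. A band uses only the most restrictive of them, while the sign count averages them.
\end{remark}

\section{Application}

We now turn to the two families studied by \citet{csk}. From here on, $L=\log\log n$.

\subsection{Tukey Lambda Distribution}\label{sec:tukey}

The Tukey Lambda law has quantile function $\{p^\lambda-(1-p)^\lambda\}/\lambda$, $\lambda\in\R$, read as a limit at $\lambda=0$. Following \citet{csk}, we apply every construction to the absolute values $|X_i|$. Their quantile function is
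\begin{equation}\label{eq:tQ}
\tQ(p,\lambda)=\int_{(1-p)/2}^{(1+p)/2}t^{\lambda-1}\,dt .
\end{equation}
Let $\lambda_0$ be the true value, and write $|X|_{(i)}=\tQ(U_{(i)},\lambda_0)$. For $0<p\le1$, let $\widehat\lambda_i(p)$ be the unique solution of $\tQ(p,\lambda)=|X|_{(i)}$, and set $\widehat\lambda_i(0)=-\infty$. Since $\tQ$ decreases in $\lambda$, the $i$th constraint in \eqref{eq:CI} reads $\widehat\lambda_i(\ell_i)\le\lambda\le\widehat\lambda_i(u_i)$. Our first result bounds each of these endpoints from both sides.

\begin{theorem}\label{thm:env}
Let $\rho_i(p)=\tQ(p,\lambda_0)/|X|_{(i)}$ and $\mu(p)=-\partial_\lambda\log\tQ(p,\lambda_0)>0$. For all $\lambda_0\in\R$, $1\le i\le n$ and $0<p<1$,
\[
\frac{\log\rho_i(p)}{\mu(p)}\ \le\ \widehat\lambda_i(p)-\lambda_0\ \le\ \frac{\rho_i(p)-1}{\mu(p)} .
\]
If $\lambda_0>0$, this also holds at $p=1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:env}.\end{proof}

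\begin{remark}
In this notation, Theorem~3.1 of \citet{csk} places $\lambda-\lambda_0$ in
\[
\left[\frac{1-1/\rho_i(\ell_i)}{\mu(\ell_i)},\ \frac{\rho_i(u_i)-1}{\log\{2/(1+u_i)\}}\right].
\]
Their proof uses the event $\ell_i\le U_{(i)}\le u_i$. On that event both ends are improved, because $\log\rho\ge1-1/\rho$ and $\mu(u)>\log\{2/(1+u)\}$. For $\lambda_0>0$ and $u_i\to1$, the upper bound is reduced by a factor asymptotic to $2/\{\lambda_0(1-u_i)\}$, which is of order $n$ when $1-u_i\asymp1/n$. No further first-order gain is possible, since the ratio of our two bounds tends to one as $\rho_i(p)\to1$.
\end{remark}

This precision allows us to intersect all $n$ constraints. The outcome is summarized in Table~\ref{tab:rates} and stated in the next theorem. Put $A_\lambda=\lambda2^{-\lambda}$ for $0<\lambda<1$, $A_1=1$, and $A_\lambda=\lambda^2/2$ for $\lambda>1$.

\begin{table}[h]
\centering
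\begin{tabular}{lcccc}
\toprule
&$\lambda_0<1/2$&$\lambda_0=1/2$&$1/2<\lambda_0<1$&$\lambda_0\ge1$\\
\midrule
DKW band&$n^{-1/2}$&$n^{-1/2}$&$n^{-1/2}$&$n^{-1/2}$\\
DW band&$n^{-1/2}$&$(nL)^{-1/2}\log L$&$(L/n)^{\lambda_0}$&$L/n$\\
Best band&$n^{-1/2}$&$(nL)^{-1/2}$&$n^{-\lambda_0}$&$1/n$\\
$\CR$ and best valid set&$n^{-1/2}$&$(n\log n)^{-1/2}$&$n^{-\lambda_0}$&$1/n$\\
\bottomrule
\end{tabular}
\caption{Exact order of the width in the Tukey Lambda family, with $L=\log\log n$.}\label{tab:rates}
\end{table}

\begin{theorem}\label{thm:tukey}
Let $\lambda_0\in\R$ and $\gamma=\lambda_0\wedge1$.
\begin{itemize}
\item[(a)] $\CR$ is an interval whose width has exact order $r_n(\gamma)$. Every valid confidence set has diameter $\succeq r_n(\gamma)$.
\item[(b)] For the DKW band, the width of $\CI$ has exact order $n^{-1/2}$.
\item[(c)] For the DW band, the width $W_n$ of $\CI$ has the exact order shown in Table~\ref{tab:rates}. If $\lambda_0>1/2$, then
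\begin{equation}\label{eq:const}
\Big(\frac nL\Big)^{\gamma}W_n\ \le\ A_{\lambda_0}\inf_{0\le x<1}\frac{1-x^\gamma}{(1-x+x\log x)^\gamma}+o_P(1),
\end{equation}
with equality on the event $\lambda_0\in\CI$. The infimum is positive, and it equals $1$ when $\lambda_0\ge1$.
\item[(d)] If $\lambda_0=1/2$, every sequence of bands gives width $\succeq(nL)^{-1/2}$. There is a single sequence of bands whose width has exact order $(nL)^{-1/2}$ at $\lambda_0=1/2$ and $r_n(\gamma)$ at every other $\lambda_0$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:tukey}.\end{proof}

\begin{remark}
Heavy tails do not slow any of these intervals below the root-$n$ rate. The advantage of DW over DKW, seen in the simulations of \citet{csk}, is polynomial in $n$ when $\lambda_0>1/2$. The DW interval always has the optimal power of $n$, but it misses the optimal rate by an unbounded factor for every $\lambda_0\ge1/2$.
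\end{remark}

\subsection{Generalized Lambda Distribution}\label{sec:gld}

In the parametrization of \citet{fkml}, $\theta=(\lambda_1,\dots,\lambda_4)$ ranges over $\Theta=\R\times(0,\infty)\times\R^2$, and
\[
Q_\theta(p)=\lambda_1+\frac1{\lambda_2}\left[\frac{p^{\lambda_3}-1}{\lambda_3}-\frac{(1-p)^{\lambda_4}-1}{\lambda_4}\right].
\]
The two tails may lie in different regimes, so an optimal region must shrink at different rates in different directions.

\begin{theorem}\label{thm:gld}
Suppose that the true shape $(\lambda_3,\lambda_4)$ is neither $(1,1)$ nor $(2,2)$. Then (A1)--(A3) hold on the whole of $\Theta$, with $\gamma_0=\lambda_3\wedge1$ and $\gamma_1=\lambda_4\wedge1$. Moreover:
\begin{itemize}
\item[(a)] the Hellinger radius of $\CR$ about $P_0$ has exact order $n^{-1/2}$;
\item[(b)] its volume has exact order $n^{-1}r_n(\gamma_0)\,r_n(\gamma_1)$;
\item[(c)] if $k\in\{0,1\}$ and $\gamma_k\ge1/2$, the diameter of $\{Q_\theta(k):\theta\in\CR\}$ has exact order $r_n(\gamma_k)$.
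\end{itemize}
The lower bounds in (a)--(c) hold for every valid, jointly measurable confidence region. At the two excluded shapes, which give uniform laws, all conclusions hold if the shape parameters are restricted to $[-B,B]^2$ for any fixed $B>2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:gld}.\end{proof}

\section{Conclusion}\label{sec:concl}

In the Tukey Lambda family, inverting a well-chosen CDF band gives the optimal rate except at $\lambda=1/2$, where no band does. Sign counts remove this exception. The resulting confidence set keeps finite-sample coverage and is rate-optimal in a broad class of quantile-parametrized models.

Our size results are asymptotic statements at a fixed distribution, and we have not studied finite-sample performance numerically. In particular, the logarithmic gain from (C3) may require very large samples. Optimal constants, rates that are uniform as $\lambda\to1/2$, and the generalized Lambda model with unrestricted shapes at a uniform law are not settled here.

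\appendix
\section{Appendix}

Positive constants $c,C$ may change from line to line. They may depend on the model, $P_0$, $\alpha$ and $\nu$, but not on $n$. Inequalities involving $n$ are asserted for all sufficiently large $n$. Suprema over random sets are bounded in outer probability where necessary.

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

We need three lemmas. The assumptions are symmetric in the two tails, so we treat the left tail and write $\gamma=\gamma_0$. Fix $\beta\in(0,1/2)$, with $\beta>\gamma$ if $\gamma<1/2$. Let $\delta=\dist(\theta,\Theta_0)$. Put $\Delta=Q_\theta(0)-Q_0(0)$ if $\gamma\ge1/2$, and $\Delta=0$ otherwise.

\begin{lemma}\label{lem:pert}
If $\delta$ is small enough, then $\Delta$ is finite and, for $0<p\le1/2$,
\[
\Big|\log\frac{q_\theta(p)}{q_0(p)}\Big|\le C\delta p^{-\beta},\qquad |Q_\theta(p)-Q_0(p)-\Delta|\le C\delta p^{\gamma-\beta}.
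\]
\end{lemma}
\begin{proof}
By (A2), $|\log(q_\theta(p)/q_0(p))|\le C\delta\log(1/p)$, which gives the first bound. With (A3) and small $\delta$, it also gives
\[
|q_\theta(p)-q_0(p)|\le C\delta p^{\gamma-1-C\delta}\log(1/p)\le C\delta p^{\gamma-\beta-1}.
\]
If $\gamma\ge1/2$, then $\gamma>\beta$ and we integrate over $(0,p)$. Otherwise $\gamma<\beta$; we integrate over $(p,1/2)$ and use $|Q_\theta(1/2)-Q_0(1/2)|\le C\delta$.
\end{proof}

\begin{lemma}\label{lem:hell}
The quantity $\omega(M)=\limsup_n\sup_{d_n(\theta)\le M}\sqrt n\,H(P_\theta,P_0)$ is finite for every $M>0$ and tends to zero as $M\downarrow0$.
\end{lemma}
\begin{proof}
Let $F_0$ be the CDF of $P_0$, and set $G(p)=F_0(Q_\theta(p))$ and $\varepsilon(p)=\delta p^{-\beta}+|\Delta|p^{-\gamma}$. Lemma~\ref{lem:pert} gives $|Q_\theta(p)-Q_0(p)|\le C\varepsilon(p)p^\gamma$, and $q_0\asymp p^{\gamma-1}$ on $[p/2,3p/2]$. So there is $c_0>0$ such that $\varepsilon(p)\le c_0$ implies $|G(p)-p|\le C\varepsilon(p)p\le p/2$. By (A3) and Lemma~\ref{lem:pert}, it then also implies
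\[
\Big|\log\frac{q_\theta(p)}{q_0(G(p))}\Big|\le C\varepsilon(p).
\]
The ratio on the left is the density of $P_0$ divided by that of $P_\theta$, at the point $Q_\theta(p)$.

Let $d_n(\theta)\le M$, $\bar\gamma=\gamma\vee\frac12$ and $p_n=(2M/c_0)^{1/\bar\gamma}/n$. The function $\varepsilon$ is nonincreasing, and $\varepsilon(p_n)\le c_0/2+o(1)$. The half-line to the left of $Q_\theta(1/2)$ therefore contributes at most
\[
p_n+G(p_n)+C\int_{p_n}^{1/2}\varepsilon(p)^2\,dp\le C\Big(p_n+\delta^2+\Delta^2\int_{p_n}^{1/2}p^{-2\gamma}\,dp\Big)
\]
to $H^2$. The last term in parentheses is zero if $\gamma<1/2$. It is at most $(1+o(1))M^2/n$ if $\gamma=1/2$, and at most $CM^2n^{-2\gamma}p_n^{1-2\gamma}\le Cp_n$ if $\gamma>1/2$. The contribution is thus at most $C(M^2+M^{1/\bar\gamma})/n$. The other half-line is treated in the same way.
\end{proof}

\begin{lemma}\label{lem:sign}
For $2\le j\le\sqrt n$ and $y\ge0$ we have $m_j\asymp j/n$, and each of $\PP(U_{(j)}>m_j+y\sqrt j/n)$ and $\PP(U_{(j)}\le m_j-y\sqrt j/n)$ is at most $\frac12e^{-y/8}$. For any deterministic $t_j$,
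\[
\operatorname{Var}\Big(\sum_{2\le j\le\sqrt n}j^{-1}\mathbf 1\{U_{(j)}\le t_j\}\Big)\le k_n .
\]
In particular, $c_n\le\sqrt{6k_n/\alpha}$.
\end{lemma}
\begin{proof}
Let $f$, $F$ and $\sigma\le\sqrt j/(n+1)$ be the density, CDF and standard deviation of $U_{(j)}$. A median lies within $\sigma$ of the mean $j/(n+1)$. This gives $m_j\asymp j/n$ and, by Chebyshev's inequality, $F(m_j+3\sigma)\ge3/4$. Since $f$ is log-concave, so are $F$ and $1-F$. The tangent lines of their logarithms at $m_j$ give, for all real $x$,
\[
F(m_j+x)\le\tfrac12e^{2f(m_j)x},\qquad 1-F(m_j+x)\le\tfrac12e^{-2f(m_j)x}.
\]
Taking $x=3\sigma$ in the first shows $2f(m_j)\ge1/(8\sigma)$, and the tail bounds follow.

For $i<j$, the maximal correlation between square-integrable functions of $U_{(i)}$ and of $U_{(j)}$ is $[i(n+1-j)/\{j(n+1-i)\}]^{1/2}\le\sqrt{i/j}$ \citep{sm,px}. An indicator has variance at most $1/4$. The variance of the sum is therefore at most $\frac12\sum_jj^{-3/2}\sum_{i\le j}i^{-1/2}\le k_n$. Chebyshev's inequality bounds $c_n$.
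\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
\emph{Step 1: root-$n$ localization.} Consider any band whose limits are $i/n+O(n^{-1/2})$, uniformly for $i/n$ in compact subsets of $(0,1)$. This includes (C1) and DKW. It also includes DW, by Pinsker's inequality $K(s,v)\ge2(s-v)^2$. For fixed $p\in(0,1)$, choose ranks $i^\pm=np+O(\sqrt n)$ with $u_{i^-}\le p\le\ell_{i^+}$. Every accepted $\theta$ satisfies $X_{(i^-)}\le Q_\theta(p)\le X_{(i^+)}$. Hence
\begin{equation}\label{eq:loc}
\sup_{\theta\text{ accepted}}|Q_\theta(p)-Q_0(p)|=O_P(n^{-1/2}).
\end{equation}
Given $\eta>0$, sufficiently close agreement of $Q_\theta$ with $Q_0$ at a suitable finite set of levels forces $\delta\le\eta$. Otherwise some sequence with $\delta>\eta$ would converge to $Q_0$ at all rational levels, hence everywhere by monotonicity, contrary to (A1). So $\delta=o_P(1)$ uniformly over accepted $\theta$.

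For each $\theta_0\in\Theta_0$, linear independence provides levels $p_1,\dots,p_d$ at which the gradients $\nabla_\theta Q_{\theta_0}(p_k)$ form a basis. Near $\theta_0$ we then have $\|\theta-\theta_0\|\le C\max_k|Q_\theta(p_k)-Q_0(p_k)|$. By \eqref{eq:loc}, $\delta=O_P(n^{-1/2})$ uniformly over accepted $\theta$. In the next two steps we may therefore fix $M$ and consider only $\theta$ with $\delta\le Mn^{-1/2}$.

\emph{Step 2: the endpoint when $\gamma>1/2$.} Since $\tau_n\asymp1/n$, (C2) and Lemma~\ref{lem:pert} give
\[
0\le X_{(1)}-Q_\theta(0)\le Q_\theta(\tau_n)-Q_\theta(0)\le Cn^{-\gamma}(1+Mn^{\beta-1/2}).
\]
Also $0\le X_{(1)}-Q_0(0)=O_P(n^{-\gamma})$ by (A3). Thus $\Delta=O_P(n^{-\gamma})$, uniformly over accepted $\theta$.

\emph{Step 3: the endpoint when $\gamma=1/2$.} Write $r_n=(n\log n)^{-1/2}$. Since $m_j\le Cn^{-1/2}$ for $j\le\sqrt n$, Lemma~\ref{lem:pert} gives $Q_\theta(m_j)=Q_0(m_j)+\Delta+o(r_n)$, uniformly in $j$ and $\theta$. Fix $B>0$ and suppose $\Delta\ge Br_n$. We have $q_0\asymp\sqrt{n/j}$ on $[m_j/2,2m_j]$, so
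\[
Q_\theta(m_j)\ge Q_0(m_j)+Br_n/2\ge Q_0(m_j+y\sqrt j/n),\qquad y=cB/\sqrt{\log n},
\]
where $c$ does not depend on $B$. Consequently
\[
N_0(\theta)\ge N^*:=\sum_{2\le j\le\sqrt n}j^{-1}\mathbf 1\{U_{(j)}\le m_j+y\sqrt j/n\},
\]
and $N^*$ does not depend on $\theta$. By Lemma~\ref{lem:sign} and $k_n\sim\frac12\log n$, its variance is at most $k_n$ and its mean is at least $k_n(1-\frac12e^{-y/8})\ge k_n/2+c'B\sqrt{k_n}$. For large $B$, the probability that some such $\theta$ satisfies (C3) is therefore at most $(c'B-\sqrt{6/\alpha})^{-2}$. The case $\Delta\le-Br_n$ is the same with the inequalities reversed. Hence $\Delta=O_P(r_n)$ uniformly.

Steps 1--3, applied to both tails, prove the bound on $d_n$. Lemma~\ref{lem:hell} gives the Hellinger bound. Only Step 3 used (C3), so (a) is proved.

\emph{Step 4: lower bounds.} The total variation distance between $P_\theta^n$ and $P_0^n$ is at most $\sqrt nH(P_\theta,P_0)$. Validity therefore implies
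\begin{equation}\label{eq:two}
\PP(\theta\in R_n)\ge1-\alpha-\sqrt nH(P_\theta,P_0).
\end{equation}
The first claim of (b) follows from Lemma~\ref{lem:hell}. For the second, (A2) and Scheff\'e's lemma show that $H(P_\theta,P_0)$ is continuous in $\theta$ near $\theta_0\in\Theta_0$. It is positive outside $\Theta_0$. For each $c>0$ and large $n$ it thus takes the value $cn^{-1/2}$ at some $\theta_n$, to which we apply \eqref{eq:two}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:env}}\label{app:env}

Fix $0<p<1$ and write $g(\lambda)=\tQ(p,\lambda)$. Substituting $t=e^{-s}$ in \eqref{eq:tQ} gives $g(\lambda)=\int_Ie^{-\lambda s}\,ds$, where $I=[\log\frac2{1+p},\log\frac2{1-p}]$. Let $S$ have density $e^{-\lambda s}/g(\lambda)$ on $I$. Then
\[
(\log g)'=-\mathbb ES,\qquad(\log g)''=\operatorname{Var}S,\qquad (1/g)''=\{2(\mathbb ES)^2-\mathbb ES^2\}/g .
\]
The survival function $\bar F$ of $S$ is log-concave with $\bar F(0)=1$, so $\bar F(x+y)\le\bar F(x)\bar F(y)$ for $x,y\ge0$. Integrating over $x$ and $y$ gives $\mathbb ES^2\le2(\mathbb ES)^2$. Thus both $\log g$ and $1/g$ are convex. Comparing each with its tangent at $\lambda_0$,
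\[
1+\mu(p)(\lambda-\lambda_0)\le g(\lambda_0)/g(\lambda)\le e^{\mu(p)(\lambda-\lambda_0)} .
\]
At $\lambda=\widehat\lambda_i(p)$ the middle term is $\rho_i(p)$, which proves the claim. For $p=1$ we have $g(\lambda)=1/\lambda$ on $(0,\infty)$, and the same two functions are convex there. \qed

\subsection{Proof of Theorem~\ref{thm:tukey}}\label{app:tukey}

It is convenient to count ranks from the top. Put
\[
V_j=1-U_{(n+1-j)},\qquad a_j=1-u_{n+1-j},\qquad b_j=1-\ell_{n+1-j},\qquad s_j=(j-1)/n .
\]
The $V_j$ are again uniform order statistics. Define $D(v,w)=\lambda_0-\lambda$, where $\lambda$ solves $\tQ(1-v,\lambda)=\tQ(1-w,\lambda_0)$, with $D(1,w)=\infty$. This function increases in $v$ and vanishes at $v=w$. Let $D_j=D(b_j,V_j)$. The width of $\CI$ is
\begin{equation}\label{eq:W}
W_n=\Big(\min_jD_j+\min_j\{-D(a_j,V_j)\}\Big)_+ .
\end{equation}
On the coverage event $E_n=\{\lambda_0\in\CI\}$ both minima are nonnegative, so $W_n\ge\min_jD_j\ge0$ there. We first prove six lemmas about these quantities.

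\begin{lemma}\label{lem:D}
Let $\lambda_0>0$. For distinct $v,w\in[0,1/2]$, the ratio $D(v,w)/(v^\gamma-w^\gamma)$ lies between two positive constants. It tends to $A_{\lambda_0}$ as $v,w\to0$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:env}, $D(v,w)$ lies between $(1-\rho)/\mu(1-v)$ and $-\log\rho/\mu(1-v)$, where $\rho=\tQ(1-v,\lambda_0)/\tQ(1-w,\lambda_0)$. Both $\tQ(\cdot,\lambda_0)$ and $\mu$ are positive and continuous on $[1/2,1]$, with value $1/\lambda_0$ at $1$. Finally,
\[
\tQ(1-w,\lambda_0)-\tQ(1-v,\lambda_0)=\int_w^v\tfrac12\{(s/2)^{\lambda_0-1}+(1-s/2)^{\lambda_0-1}\}\,ds .
\]
The integrand is of order $s^{\gamma-1}$ and is asymptotic to $\lambda_0^{-2}A_{\lambda_0}\gamma s^{\gamma-1}$ as $s\to0$.
\end{proof}

\begin{lemma}\label{lem:central}
For any sequence of bands, any fixed $t\in(0,1)$ and any positive $h_n\to0$,
\[
\PP\Big(0\le\min_{j>tn}D_j<h_n\Big)\le C_t\sqrt n\,h_n+o(1).
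\]
\end{lemma}
\begin{proof}
The variable $\underline\lambda=\lambda_0-\min_{j>tn}D_j=\max_{j>tn}\widehat\lambda_{n+1-j}(\ell_{n+1-j})$ is a function of the data alone, and $\PP_\lambda(\underline\lambda\le\lambda)$ does not depend on $\lambda$. With $\lambda'=\lambda_0-h_n$, the probability in question therefore equals
\[
\PP_{\lambda'}(\underline\lambda\le\lambda')-\PP_{\lambda_0}(\underline\lambda\le\lambda').
\]
Let $y=\tQ(1-t/2,\lambda_0)$. Under either parameter, replacing each $|X_i|$ by $|X_i|\wedge y$ leaves $\underline\lambda$ unchanged with probability tending to one. For $\lambda$ near $\lambda_0$, the censored variable has a density on $[0,y)$ and an atom at $y$. By the implicit function theorem and compactness, both are bounded away from zero and have bounded derivatives in $\lambda$. The two censored laws are thus within Hellinger distance $C_th_n$, and their $n$-fold products are within total variation distance $C_t\sqrt nh_n$.
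\end{proof}

Put $Z_j=(nV_j-j)/\sqrt j$, $z_n=\sqrt{2L+\log L}$ and $I_n=\{j:\log n<j\le\sqrt n\}$. Note that $|\sqrt{nV_j}-\sqrt j|\le|Z_j|$.

\begin{lemma}\label{lem:DE}
With probability tending to one, $\max_{j\le n}|Z_j|\le2\sqrt L$. Moreover, $\max_{j\le\log n}|Z_j|=O_P(\sqrt{\log L})$, and $\max_{j\in I_n}(\pm Z_j)=z_n+O_P(L^{-1/2})$ for either sign.
\end{lemma}
\begin{proof}
We use the theorem of \citet{de}: for i.i.d.\ $\xi_i$ with mean zero, unit variance and finite third absolute moment, and with $L_N=\log\log N$,
\[
\sqrt{2L_N}\,\max_{j\le N}j^{-1/2}(\xi_1+\dots+\xi_j)-2L_N-\tfrac12\log L_N
\]
converges in distribution. Represent $V_j$ as $S_j/S_{n+1}$, where the $S_j$ are partial sums of standard exponential variables. Then $Z_j=(S_j-j)/\sqrt j+O_P(1)\sqrt{j/n}$, uniformly in $j\le n$. Apply the theorem to both signs with $N=n$, $\lfloor\log n\rfloor$ and $\lfloor\sqrt n\rfloor$. In the last case $L_N=L+O(1)$, and the second claim shows that the ranks $j\le\log n$ may be discarded.
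\end{proof}

\begin{lemma}\label{lem:up}
Let $\lambda_0=1/2$, $L^{-1/2}\le w_n\le1$ and $v_j^\pm=\{j\pm(z_n+w_n)\sqrt j\}/n$. If $v_j^-\le a_j\le b_j\le v_j^+$ for all $j\in I_n$, then $W_n=O_P(w_n/\sqrt n)$.
\end{lemma}
\begin{proof}
Let $j$ maximize $Z_j$ over $I_n$. By Lemmas~\ref{lem:D} and~\ref{lem:DE}, with probability tending to one,
\[
D_j\le|D(v_j^+,V_j)|\le C\frac{|v_j^+-V_j|}{(v_j^+)^{1/2}}\le C\frac{|z_n+w_n-Z_j|}{\sqrt n}=O_P(w_n/\sqrt n).
\]
The minimizer of $Z_j$ bounds the second minimum in \eqref{eq:W} in the same way.
\end{proof}

\begin{lemma}\label{lem:DW}
Let $\lambda_0\ge1/2$ and use the DW band. Put $\psi(x)=1-x+x\log x$ and $\Psi(x)=(1-x^\gamma)/\psi(x)^\gamma$ for $0\le x<1$.
\begin{itemize}
\item[(i)] $(n/L)^\gamma\min_{j\le\log n}D_j\to A_{\lambda_0}\inf\Psi$ in probability, and $\inf\Psi\ge3^{-\gamma}$.
\item[(ii)] For every $\eta>0$ there are $t\in(0,1/4]$ and $c>0$ such that, with probability at least $1-\eta$,
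\[
D_j\ge c\,s_j^{\gamma-1/2}(nL)^{-1/2}\log L\qquad\text{for all }\log n<j\le tn .
\]
\end{itemize}
\end{lemma}
\begin{proof}
By symmetry of $K$ and $\phi_\nu$, the interval $[a_j,b_j]$ consists of the $v$ with $nK(s_j,v)-C_\nu(s_j,v)\le\kappa_n$. The left side increases as $v$ moves away from $s_j$. Since $\phi_\nu$ decreases on $(0,1/2]$,
\begin{equation}\label{eq:b}
nK(s_j,b_j)=\kappa_n+\phi_\nu(b_j)\qquad\text{whenever }b_j\le1/2 .
\end{equation}

(i) For $s\le v\le1/2$ we have $K(s,v)=v\psi(s/v)+O(v^2)$. Testing the values $1/n$ and $2(\log n)/n$ shows that $b_j$ lies between them for all $j\le\log n$. On this range $\phi_\nu\sim L$. With $x_j=s_j/b_j$, equation \eqref{eq:b} becomes
\begin{equation}\label{eq:pois}
nb_j\psi(x_j)=(1+o(1))L,\qquad\text{uniformly in }j\le\log n .
\end{equation}
From $\log z\le z-1$ we get $\psi(z^2)\le(1+2z)(1-z)^2\le3(1-z)^2$ on $[0,1]$. As $2\gamma\ge1$, this gives $\Psi\ge3^{-\gamma}$. Together with \eqref{eq:pois}, it also gives $\sqrt{b_j}-\sqrt{s_j}\ge c\sqrt{L/n}$.

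By Lemma~\ref{lem:DE}, it follows that $|\sqrt{V_j}-\sqrt{s_j}|=o_P(1)(\sqrt{b_j}-\sqrt{s_j})$ uniformly. Since $z\mapsto z^{2\gamma}$ is increasing and convex, $|V_j^\gamma-s_j^\gamma|=o_P(1)(b_j^\gamma-s_j^\gamma)$ as well. Lemma~\ref{lem:D} and \eqref{eq:pois} now yield
\[
D_j=(1+o_P(1))A_{\lambda_0}(L/n)^\gamma\Psi(x_j),\qquad\text{uniformly in }j\le\log n .
\]
Given $x\in[0,1)$, take $j=1+\lfloor Lx/\psi(x)\rfloor$. Then $x_j/\psi(x_j)\to x/\psi(x)$ by \eqref{eq:pois}. As $x/\psi(x)$ is continuous and strictly increasing, $x_j\to x$. Hence $\min_j\Psi(x_j)\to\inf\Psi$.

(ii) We compare with a smaller tuning parameter, a device used in the 2014 preprint version of \citet{dw}. Fix $\nu'\in(3/4,\nu)$ and $B>0$ with $\PP(T_{n,\nu'}\le B)\ge1-\eta$. Define $b_j'$ like $b_j$, with $(\nu',B)$ in place of $(\nu,\kappa_n)$. On the event $T_{n,\nu'}\le B$ we have $V_j\le b_j'$ for all $j$.

Let $\log n<j\le tn$ and $s=s_j$. For $v\in[s,2s]$,
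\begin{equation}\label{eq:dK}
\frac{v-s}{2s}\le\partial_vK(s,v)=\frac{v-s}{v(1-v)}\le\frac{2(v-s)}s .
\end{equation}
In particular $nK(s,2s)\ge ns/4$, which is of larger order than $L$. So $b_j,b_j'\in[s,2s]$. Equations \eqref{eq:b} and \eqref{eq:dK} then give $b_j-s\le C\sqrt{s\Gamma(s)/n}$. Both $\Gamma$ and $\log(1+\Gamma^2)$ vary by a bounded amount over $[s,2s]$. Hence, if $t$ is small enough,
\[
nK(s,b_j)-nK(s,b_j')\ge(\nu-\nu')\log(1+\Gamma(s)^2)-B-C\ge c\log\Gamma(s)>0 .
\]
Thus $b_j>b_j'$, and by \eqref{eq:dK} the left side is at most $C\sqrt{n\Gamma(s)/s}\,(b_j-b_j')$. Decreasing $t$, we may assume $e^2\le\Gamma(s)\le L$. Since $x^{-1/2}\log x$ decreases for $x\ge e^2$, we obtain
\[
b_j-b_j'\ge c\sqrt{s/(nL)}\,\log L .
\]
Finally, Lemma~\ref{lem:D} gives $D_j\ge c\{b_j^\gamma-(b_j')^\gamma\}\ge cs^{\gamma-1}(b_j-b_j')$.
\end{proof}

The last lemma is an anti-concentration inequality for order statistics, modelled on the Gaussian inequality of \citet{nazarov}. The division into near and far constraints follows \citet{kos}, as presented by \citet{cck17}. The monotone factorization of the density of a maximum is adapted from \citet{cck15}.

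\begin{lemma}\label{lem:naz}
Let $\lambda_0=1/2$. For every sequence of bands and every fixed $\epsilon>0$,
\[
\PP\Big(0\le\min_jD_j<\epsilon(nL)^{-1/2}\Big)\le C\epsilon+o(1).
\]
\end{lemma}
\begin{proof}
Put $h=\epsilon(nL)^{-1/2}$ and $R=2\sqrt{L/n}$. We split the ranks into three groups and bound the probability that the minimum over each group lies in $[0,h)$. For the group $j>n/4$, this probability is $o(1)$ by Lemma~\ref{lem:central}.

Call $j\le n/4$ \emph{far} if $\sqrt{b_j}>\sqrt{j/n}+2R$. By Lemma~\ref{lem:DE}, with probability tending to one, $\sqrt{V_j}\le\sqrt{j/n}+R$ for all $j$. Lemma~\ref{lem:D} then gives $D_j\ge D((\sqrt{j/n}+2R)^2,V_j)\ge cR>h$ for all far $j$.

Let $J$ be the set of remaining ranks, which we may assume nonempty, and let $Y=\max_{j\in J}(\sqrt{V_j}-\sqrt{b_j})$. By Lemma~\ref{lem:D}, $\min_{j\in J}D_j\in[0,h)$ implies $Y\in[-Ch,0]$. It therefore suffices to bound the density of $Y$ by $C\sqrt{nL}$ on $(-\infty,0]$. Ties have probability zero, so this density is
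\[
g(x)=\sum_{j\in J}f_j(\sqrt{b_j}+x)\,\pi_j(x).
\]
Here $f_j(y)\propto y^{2j-1}(1-y^2)^{n-j}$ is the density of $\sqrt{V_j}$ on $(0,1)$, and
\[
\pi_j(x)=\PP\big(\sqrt{V_k}\le\sqrt{b_k}+x\text{ for all }k\in J\setminus\{j\}\ \big|\ \sqrt{V_j}=\sqrt{b_j}+x\big).
\]

Given $\sqrt{V_j}=y$, we can represent $\sqrt{V_k}$ as $y\sqrt{B_k}$ for $k<j$ and as $\{y^2+(1-y^2)B_k\}^{1/2}$ for $k>j$. The variables $B_k\in[0,1]$ have a joint law that does not depend on $y$. Each of these expressions has derivative at most one in $y$. Hence $\pi_j$ is nondecreasing on $\{x:0<\sqrt{b_j}+x<1\}$.

Next let $y_j=\{(2j-1)/(2n-1)\}^{1/2}$, so that $y_j\ge\sqrt{j/n}-n^{-1/2}$. For $0<y\le\sqrt{j/n}+3R$ we have $y^2\le1/2$ and
\[
-(\log f_j)'(y)=\frac{(2n-1)(y^2-y_j^2)}{y(1-y^2)}\le8n(y-y_j)_+\le C\sqrt{nL}.
\]
Applying these two facts to each nonzero term of $g(x)$, we find $g(x+s)\ge cg(x)$ whenever $x\le0$ and $0\le s\le(nL)^{-1/2}$. Integration over $s$ gives $1\ge c\,g(x)(nL)^{-1/2}$, as required.
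\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tukey}]
(a) Each one-sided inequality in (C1)--(C3) is monotone in $\lambda$, so $\CR$ is an interval. Assumption (A1) and the linear independence in (A2) follow from $\partial_\lambda\tQ<0$. The quantile density is $\frac12\{(\frac{1+p}2)^{\lambda-1}+(\frac{1-p}2)^{\lambda-1}\}$. Its logarithmic derivatives in $\lambda$ and $p$ are bounded in absolute value by $\log\frac2{1-p}$ and $|\lambda-1|/(1-p)$. So (A2) and (A3) hold with $\gamma_0=1$ and $\gamma_1=\gamma$.

The left endpoint is always zero, and the right endpoint is $1/\lambda$ for $\lambda>0$. Hence $d_n(\lambda)\asymp|\lambda-\lambda_0|/r_n(\gamma)$ near $\lambda_0$, and Theorem~\ref{thm:gen}(a) gives the upper bound. By Theorem~\ref{thm:gen}(b), any valid set contains both $\lambda_0$ and $\lambda_0+cr_n(\gamma)$ with probability at least $1-2\alpha-\omega(Cc)-o(1)$. This also covers procedures that use the signs of the $X_i$, which are fair coin flips independent of the $|X_i|$.

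(b) The upper bound is Step 1 of Appendix~\ref{app:gen}. For $\lambda_0<1/2$ the lower bound follows from (a). Let $\lambda_0\ge1/2$ and $\eta>0$, and put $e=\sqrt{\log(2/\alpha)/(2n)}$. The uniform quantile process converges weakly to a Brownian bridge. So there is $t\le1/4$ such that $\max_{j\le tn}|V_j-s_j|\le e/2$ with probability at least $1-\eta$. As $b_j=s_j+e$, Lemma~\ref{lem:D} then gives $D_j\ge cn^{-1/2}$ for $j\le tn$. By Lemma~\ref{lem:central}, for small $\epsilon$,
\[
\PP(W_n\ge\epsilon n^{-1/2})\ge\PP(E_n)-\eta-C_t\epsilon-o(1).
\]
Let $\epsilon\to0$ and then $\eta\to0$.

(c) For $\lambda_0<1/2$, use Step 1 of Appendix~\ref{app:gen} and part (a).

Let $\lambda_0>1/2$. The second minimum in \eqref{eq:W} is at most $-D(0,V_1)=O_P(n^{-\gamma})$, so Lemma~\ref{lem:DW}(i) gives \eqref{eq:const}. For the reverse inequality on $E_n$, we show that the ranks $j>\log n$ do not determine $\min_jD_j$. Fix $\eta$ and take $t$ from Lemma~\ref{lem:DW}(ii). With probability at least $1-\eta$, the ranks $\log n<j\le tn$ have $D_j\ge cn^{-\gamma}(\log n)^{\gamma-1/2}L^{-1/2}$. By Lemma~\ref{lem:central}, the ranks $j>tn$ have $D_j\ge n^{-1/2}/L$ on $E_n$, outside an event of probability $o(1)$. Both bounds are of larger order than $(L/n)^\gamma$, and $\eta$ is arbitrary. This proves equality on $E_n$. When $\gamma=1$, we have $\psi(x)\le1-x$ and so $\inf\Psi=\Psi(0)=1$.

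Let $\lambda_0=1/2$. The lower bound follows from both parts of Lemma~\ref{lem:DW} together with Lemma~\ref{lem:central}, since $(nL)^{-1/2}\log L=o(n^{-1/2})$. For the upper bound, take $w_n=2\nu L^{-1/2}\log L$ in Lemma~\ref{lem:up}. By Taylor's formula, $K(s,v)=(v-s)^2/\{2\xi(1-\xi)\}$ for some $\xi$ between $s$ and $v$. Thus, uniformly over $j\in I_n$,
\[
nK(s_j,v_j^\pm)=\tfrac12(z_n+w_n)^2+o(1)\ge L+2\sqrt2\,\nu\log L .
\]
On the other hand, $\kappa_n+C_\nu(s_j,v_j^\pm)\le L+2\nu\log L+O(1)$. So $v_j^-\le a_j\le b_j\le v_j^+$, and Lemma~\ref{lem:up} applies.

(d) Lemma~\ref{lem:naz} gives $\PP(W_n\ge\epsilon(nL)^{-1/2})\ge1-\alpha-C\epsilon-o(1)$ for every sequence of bands. For attainment, let $\zeta_n$ be the $(1-\alpha/3)$-quantile of $\max_{j\in I_n}|Z_j|$. Intersect the limits in (C1) and (C2) with the limits $|nV_j-j|\le\zeta_n\sqrt j$, $j\in I_n$. The result is a band, since its error probability is at most $\alpha$. For $\lambda_0\ne1/2$ its width is $O_P(r_n(\gamma))$ by the last sentence of Theorem~\ref{thm:gen}(a), and part (a) supplies the lower bound. For $\lambda_0=1/2$, Lemma~\ref{lem:DE} gives $\zeta_n=z_n+O(L^{-1/2})$, and Lemma~\ref{lem:up} gives $W_n=O_P((nL)^{-1/2})$.
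\end{proof}

\subsection{Proof of Theorem~\ref{thm:gld}}\label{app:gld}

Write $\sigma=1/\lambda_2$, $a=\lambda_3$ and $b=\lambda_4$, so that $q_\theta(p)=\sigma\{p^{a-1}+(1-p)^{b-1}\}$. Assumption (A3) and the derivative bound in (A2) follow directly from this formula.

\emph{Linear independence.} Differentiating a linear relation among the coordinates of $\nabla_\theta Q_\theta$ with respect to $p$ gives, after rescaling the coefficients,
\[
p^{a-1}(c_2+c_3\log p)+(1-p)^{b-1}\{c_2+c_4\log(1-p)\}=0 .
\]
The second summand is analytic at $p=0$, and no such function is asymptotic to a nonzero multiple of $p^{a-1}\log p$. So $c_3=0$, and likewise $c_4=0$. Then $c_2=0$, and the coefficient of the location derivative vanishes too. This proves (A2), and it shows that the points of $\Theta_0$ are isolated.

\emph{Assumption (A1).} Let $Q_{\theta_k}\to Q_0$ pointwise, and pass to a subsequence along which $a_k$ and $b_k$ converge in $[-\infty,\infty]$. The measures $\sigma_kp^{a_k-1}dp$ and $\sigma_k(1-p)^{b_k-1}dp$ have bounded mass on each compact subinterval of $(0,1)$. If $|a_k|\to\infty$, the mass of the first on such an interval is negligible compared with its mass on an interval that is slightly longer at both ends. It therefore tends to zero. The same holds for the second measure if $|b_k|\to\infty$. Since $Q_0$ is not constant, at most one shape parameter diverges.

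Suppose $|a_k|\to\infty$ and $b_k\to b_*\in\R$. Then $q_0$ is a multiple of $(1-p)^{b_*-1}$. With $w=1-p$ and the true shape $(a,b)$, this says
\[
(1-w)^{a-1}=c\,w^{b_*-1}-w^{b-1}.
\]
The power series on the left then has at most two nonzero terms, so $a\in\{1,2\}$. Comparing terms gives $(a,b)=(1,1)$ or $(2,2)$, which we excluded. The case $|b_k|\to\infty$ is symmetric.

Both shape parameters thus have finite limits. Convergence of two quantiles then forces the location and scale to converge, and the limit lies in $\Theta_0$. This shows that $\dist(\theta_k,\Theta_0)\to0$ and that $\Theta_0$ is compact, hence finite. For a uniform law, the last display with $b_*=1$ shows that the shapes in $\Theta_0$ are $(1,1)$ and $(2,2)$. Restriction to $[-B,B]^2$ keeps them interior and rules out divergence.

\emph{Rates.} Part (a) is now Theorem~\ref{thm:gen}. Let $t_0=0$ if $\gamma_0\ge1/2$ and $t_0=1/4$ otherwise. Let $t_1=1$ if $\gamma_1\ge1/2$ and $t_1=3/4$ otherwise. For fixed shape, $(Q_\theta(t_0),Q_\theta(t_1))$ is an invertible linear function of $(\lambda_1,\sigma)$. So $(Q_\theta(t_0),Q_\theta(t_1),a,b)$ are smooth coordinates near each point of $\Theta_0$. For fixed $M$, the part of $\mathcal B_n=\{\theta:d_n(\theta)\le M\}$ near that point lies between two centered boxes in these coordinates, with sides of orders
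\[
r_n(\gamma_0),\qquad r_n(\gamma_1),\qquad n^{-1/2},\qquad n^{-1/2}.
\]
Theorem~\ref{thm:gen}(a) gives the upper bounds in (b) and (c). The lower bound in (c) follows from Theorem~\ref{thm:gen}(b), applied to a corner of the inner box, together with coverage of the true parameter.

For the volume we integrate false coverage probabilities, as in \citet{pratt}. By Fubini's theorem and Theorem~\ref{thm:gen}(b), any valid region $R_n$ satisfies
\[
\mathbb E\operatorname{vol}(\mathcal B_n\setminus R_n)\le\{\alpha+\omega(M)+o(1)\}\operatorname{vol}(\mathcal B_n).
\]
By Markov's inequality, $\operatorname{vol}(R_n)\ge\frac12\operatorname{vol}(\mathcal B_n)$ with probability at least $1-2\alpha-2\omega(M)-o(1)$. Letting $M\downarrow0$ completes the proof. \qed

\end{document}
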